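# Proving Global Two-Safety in Neural Networks Costs a Factor of the Input Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much robustness is lost when confidence-based 2-safety has to be proved by self-composition or differential verification. We model these methods by a proof system in which all reasoning about a single execution is free. We give a classification task in dimension $d$ that a ReLU network with $O(d)$ neurons solves confidently, while being globally robust at a constant tolerance. On this task, take *any* classifier that is confidently right noticeably more often than it is wrong. Every proof of its 2-safety at tolerance $d^{-1+\delta}$ has size $\exp(d^{\Omega(\delta)})$, provided that the steps relating the two executions are nested only $d^{o(1)}$ deep. The bound is unconditional and the factor $d$ is optimal: every 2-safe classifier has a polynomial-size proof once its tolerance is divided by $O(d)$.

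## 1 Introduction

A neural network that takes critical decisions should come with guarantees for all of its inputs. Local robustness only covers the neighbourhood of one input. Athavale et al. [1], building on Chen et al. [2], proposed a global alternative: if the network is confident on $x$, then every $x'$ within distance $\varepsilon$ of $x$ receives the same class. This *confidence-based 2-safety* property has a robustness version and a fairness version.

*Relational verifiers.* The method of [1] composes the network with a copy of itself and passes the product to Marabou [3]. It handles tens of neurons. Differential verifiers [4–7] track bounds on the difference between two executions and reach hundreds of neurons on this property [7]. Branch and bound has also been adapted to relational properties [8].

Two concerns in [1] are scalability and vacuity, since a network that is never confident satisfies the property. Together they raise the following question. If a task has a small, confident and globally robust network, does it have a confident network whose robustness these methods can prove efficiently? If the tolerance must be reduced, by how much?

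*Known limits.* Hardness theorems [6, 9, 10] concern worst-case networks, and leave open that retraining removes the difficulty. Networks certifiable by interval analysis are universal approximators [11], although they are hard to construct [12]. Zhang et al. [13] proved a loss of a factor $d$ in certified radius for norm-bounded networks with scalar activations, and showed that other architectures avoid it on their examples. We know of no published bound for relational verifiers that holds for every architecture.

*Our contributions.* We show that the worst-case loss is a factor $d^{1\pm o(1)}$ for proofs of small relational depth.

1. We define *relational proofs*. They allow arbitrary case splits on one execution, linear reasoning across both, and the exact softmax.
2. We give a task with a globally robust network of linear size (Theorem 1). No classifier that solves this task has a short proof of small relational depth at tolerance $d^{-1+\delta}$, whatever its size, activations or confidence function (Theorem 2).
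3. We show that a loss of $O(d)$ always suffices, already at depth 3 (Theorem 3).

For proofs of polylogarithmic depth and precision, the results determine the whole trade-off on our task: the optimal proof size is $\exp(\tilde\Theta(\varepsilon d))$.

We turn proofs into communication protocols, following [14, 15]. Our task is a circle-valued analogue of Tseitin's formulas, and its label resembles the topological charge of lattice gauge theory [16]. At constant tolerance our bound parallels the $\Omega(n/\log n)$ bound of Göös and Pitassi [17] for lifted Tseitin problems.

Techniques that apply to randomized protocols cannot reach the factor $d$. Below tolerance about $1/\sqrt d$, the communication problem is solved with polylogarithmic cost by $\ell_2$-sampling [18]. We use a potential built from distance functions instead. It relies on two known ideas: $\ell_\infty$-Lipschitz functions have small total influence [19], and canonical paths spread flow evenly [20]. Taking a median over random shifts is in the spirit of self-correction [21].

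## 2 Background

### 2.1 Classifiers and Confidence

We write $\|\cdot\|$ for the maximum norm. Inputs lie on the grid $I=\frac1d\mathbb Z^d\cap[-1,1]^d$. A proof for the whole cube is also a proof for $I$, so this choice only strengthens the lower bound.

A *classifier* $f$ assigns to each input a class $\operatorname{class}(f(x))$ and a confidence $\operatorname{conf}(f(x))$. For a neural network these are the index and the value of the largest softmax output. In the lower bound they are arbitrary functions.

### 2.2 Confidence-Based 2-Safety

**Definition 1** ([1]). A classifier $f$ is *2-safe* for confidence $\kappa$ and tolerance $\varepsilon$ if, for all $x,x'$,
$$\|x-x'\|\le\varepsilon\ \wedge\ \operatorname{conf}(f(x))>\kappa\ \implies\ \operatorname{class}(f(x))=\operatorname{class}(f(x')).$$

To exclude vacuous solutions of a task, we use the *advantage* on its data distribution:
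$$\operatorname{adv}_\kappa(f)=\Pr[f\text{ is correct with confidence}>\kappa]-\Pr[f\text{ is wrong}].$$

### 2.3 Self-Composition

Self-composition poses one query for each class $i$. The query asks for a pair at distance at most $\varepsilon$ in $X_i\times Y_i$, where
$$X_i=\{x:\operatorname{class}(f(x))=i,\ \operatorname{conf}(f(x))>\kappa\},\qquad Y_i=\{x':\operatorname{class}(f(x'))\ne i\}.$$
The verifier must refute every query. The two executions are linked only by the $2d$ *axioms*
$$x_k\le x'_k+\varepsilon,\qquad -x_k\le -x'_k+\varepsilon\qquad(1\le k\le d).$$

## 3 The Cost of Global Verification

### 3.1 Relational Proofs

Let $X,Y\subseteq I$. A *line* is an inequality $g(x)\le h(x')$, where $g:X\to\mathbb R$ and $h:Y\to\mathbb R$ are arbitrary. Every linear inequality over the neurons of two executions is a line. Since $I$ is finite, the negation of a line is a line.

**Definition 2.** A *refutation* of $(X,Y)$ at tolerance $\varepsilon$ is a binary tree of case splits. A *local* split tests any predicate of $x$ alone or of $x'$ alone. A *relational* split tests a line.

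Each leaf carries a sequence of lines. Each line is an axiom, the outcome of a relational split above the leaf, or the result of one of two rules:

- **(R1)** Take a nonnegative linear combination of any number of earlier lines.
- **(R2)** Take any line that is implied by at most two earlier lines, on all pairs in $X\times Y$ that satisfy the local splits above the leaf.

The last line must be false on all of these pairs. A *relational proof* of 2-safety is a refutation of $(X_i,Y_i)$ for each class $i$.

We use three measures, each maximized over the classes.

- The *size* $S\ge2$ is the number of nodes and lines.
- The *relational depth* $D\ge1$ is the maximum, over the leaves, of the number of relational splits above the leaf plus the length of its longest chain of rule applications. Local splits do not count.
- The *precision* is $b\ge1$ if each side of each line takes at most $2^b$ values. Here we include the partial sums of consecutive terms in (R1).

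*Self-composition.* Consider a solver that splits on the ReLU and max constraints of the product network and closes branches by linear programming, as in [1, 3]. All of its splits are local. By Farkas' lemma, the axioms enter the infeasibility of a branch through one nonnegative combination. Every other constraint concerns one execution, so this combination is false on all pairs that satisfy the splits. Hence $D=1$. A tightened bound on one neuron is simulated by a local split, one side of which is closed in the same way. A sound abstraction of softmax concerns one execution and costs nothing.

*Differential verification.* These methods propagate linear bounds over both executions, layer by layer. A new bound is a nonnegative combination of earlier ones, or follows from single-execution facts and two bounds on the difference at a neuron. With $\ell$ layers, this gives $D=O(\ell)$. Each nested split on a difference or a midpoint adds one to $D$. Allowing any constant number of premises in (R2) changes only the constants below.

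### 3.2 The Charge Task

Let $r\ge8$ and $n=2^r$. The de Bruijn graph has vertices $V=\{0,1\}^r$ and edges $E=\{0,1\}^{r+1}$. An edge leads from its first $r$ bits to its last $r$ bits. Every vertex has two incoming and two outgoing edges.

Let $\mathbb T=\mathbb R/\mathbb Z$, and write $|\sigma|_{\mathbb T}$ for the distance from $\sigma$ to $0$. For $\theta\in\mathbb R^E$ or $\theta\in\mathbb T^E$, the divergence $\operatorname{div}\theta(v)$ is the sum over the edges entering $v$ minus the sum over the edges leaving $v$. For $i\in\{0,1\}$ put
$$A_i=\{\theta\in\mathbb T^E:\ \operatorname{div}\theta(v)=i/n\text{ in }\mathbb T\text{ for all }v\}.$$
The set $A_0$ is a compact group and $A_1$ is one of its cosets (see Appendix A.2). Let $\mu_i$ be the uniform probability measure on $A_i$.

Let $Q$ be the boundary of the square $[-\frac18,\frac18]^2$, and let $p:\mathbb T\to Q$ parametrize it by arc length. Put $d=2|E|=4n$. Let $\operatorname{enc}(\theta)\in I$ be the vector $(p(\theta_e))_{e\in E}$, rounded to the grid.

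In the *charge task*, the label $i\in\{0,1\}$ is uniform and the input is $\operatorname{enc}(\theta)$ with $\theta\sim\mu_i$.

The task is robust for a topological reason. If all divergences are near $0$ in $\mathbb T$, we can represent them by small real numbers. Their sum, the *charge*, is an integer, because each angle occurs once with each sign. It also varies continuously, so small perturbations cannot change it. Class $i$ has charge $i$.

**Theorem 1 (A small robust network).** *Let $\varepsilon_0=2^{-11}$ and $\frac12<\kappa<1$. There is a ReLU network $f_d$ with a softmax output, $O(d)$ neurons and $O(\log d)$ layers, such that $\operatorname{adv}_\kappa(f_d)=1$ on the charge task and $f_d$ is 2-safe on all of $\mathbb R^d$ for confidence $\kappa$ and tolerance $\varepsilon_0$.*

*Proof.* See Appendix A.1.

### 3.3 Lower and Upper Bounds

**Theorem 2 (Lower bound).** *There is an absolute constant $C$ with the following property. Let $f$ be any classifier with $\operatorname{adv}_\kappa(f)\ge\tau>0$ on the charge task. Suppose that its 2-safety for $\kappa$ and $\varepsilon$ has a relational proof of size $S$, relational depth $D$ and precision $b$. Then*
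$$\text{(a)}\quad \varepsilon\le \frac{C\log d}{d}\Big(bD\log S+\frac1\tau\Big),\qquad\qquad \text{(b)}\quad\varepsilon\le \frac{C\log d}{d}\Big((D\log S\,\log d)^3+\frac1\tau\Big).$$

*Proof.* See Appendix A.2.

Fix $\tau,\delta>0$, and let $\varepsilon=d^{-1+\delta}$ and $D=d^{o(1)}$. Part (b) gives $S\ge\exp(d^{\delta/3-o(1)})$ at any precision. If also $b=d^{o(1)}$, part (a) gives $S\ge\exp(d^{\delta-o(1)})$.

**Theorem 3 (Upper bound).** *Let $f$ be any classifier that is 2-safe for $\kappa$ and a tolerance $\varepsilon_0$, and let $0<\varepsilon\le\varepsilon_0/6$. Then its 2-safety for $\kappa$ and $\varepsilon$ has a relational proof of depth $3$ and size $d^{O(1+\varepsilon d/\varepsilon_0)}$. For $f_d$ and $\varepsilon_0=2^{-11}$, the same size is achieved with depth $5$ and precision $O(\log d)$.*

*Proof.* See Appendix A.3.

At polylogarithmic depth and precision, and for $1/d\le\varepsilon\le\varepsilon_0/6$, the logarithm of the optimal proof size on the charge task is therefore $\varepsilon d$ up to polylogarithmic factors. At constant tolerance, this is essentially the cost of enumerating all activation patterns of $f_d$.

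## 4 Discussion

**Fairness and symmetric robustness.** The appendix proves (a) and (b) for every refutation of a pair $(X,Y)$ such that the probabilities of $X$ under one class and of $Y$ under the other sum to at least $1+\tau$. Two variants follow.

For fairness, add a uniform sensitive bit that is independent of the data. The network $f_d$ ignores it and is globally fair in the sense of [1]. A fairness proof for any classifier contains a refutation for each class and each value of the bit. Averaging inequality (3) of the appendix over the bit gives Theorem 2 for fairness.

The symmetric property of [7] requires both executions to be confident, so it asks to refute $(X_1,X_0)$. The bounds hold for it with $\tau=2\Pr[\text{confidently correct}]-1$.

**Comparison with randomized smoothing.** The class of $f_d$ is constant on a ball of radius $\varepsilon_0$ around each data point. Gaussian smoothing [22] with standard deviation $\varepsilon_0/(2\sqrt{\log d})$ therefore gives statistical local certificates of radius $\Omega(1/\sqrt d)$. This exceeds the reach of short, shallow relational proofs by a factor $d^{1/2-o(1)}$.

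**Threats to validity.** The results are asymptotic and the task is constructed, so they make no claim about a particular benchmark. Theorem 3 counts only relational work, and the single-execution facts it uses may be hard to establish.

Theorem 2 becomes trivial when $D$ is large. It does not cover deep clause learning or deeply nested relational splits. Quadratic constraints and gradient-based Lipschitz bounds are also outside the proof system. The proof of Theorem 1 shows one way around the lower bound: it follows a whole segment of executions from $x$ to $x'$.

## 5 Conclusion

Self-composition and layerwise differential verification lose a factor $d^{1\pm o(1)}$ in tolerance in the worst case. On the charge task, retraining, larger networks, better softmax abstractions and faster single-execution solvers cannot remove this loss.

Two questions remain open. Can the cube in Theorem 2(b) be removed? Does the full factor $d$ persist at unbounded relational depth?

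## A Appendix

### A.1 Proof of Theorem 1

We use the fact that every continuous piecewise linear function on $\mathbb R^k$ with finitely many pieces is computed by a ReLU network [23].

Write $\operatorname{clamp}(t,s)=\max(-s,\min(s,t))$. For $y\in\mathbb R^2$, let $s=\max(0,\frac18-\|y\|)$ and define
$$R(y)_k=\operatorname{clamp}\big(y_k+\operatorname{clamp}(y_k,s),\tfrac18\big)\qquad(k=1,2).$$
The map $R$ is piecewise linear and 2-Lipschitz. It fixes $Q$ and sends $\{\|y\|\ge\frac1{16}\}$ into $Q$.

For $(p(\theta_1),\dots,p(\theta_4))\in Q^4$, put $\sigma=\theta_1+\theta_2-\theta_3-\theta_4$ and
$$\chi=|\sigma|_{\mathbb T},\qquad \psi=|\sigma+\tfrac14|_{\mathbb T}-\tfrac14 .$$
If $\chi\le\frac14$, then $\psi$ is the representative of $\sigma$ in $[-\frac14,\frac14]$. Both functions are piecewise linear and 8-Lipschitz, because $p^{-1}$ is 2-Lipschitz. The formula $z\mapsto\min_{y\in Q^4}(\psi(y)+8\|z-y\|)$ extends $\psi$ to $\mathbb R^8$ with the same two properties. We extend $\chi$ in the same way.

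Write an input as $x=(x_e)_{e\in E}$ with $x_e\in\mathbb R^2$. Let $\psi_v(x)$ and $\chi_v(x)$ be these functions applied to the points $R(x_e)$ of the two incoming and two outgoing edges at $v$. Define
$$N=\sum_v\psi_v,\qquad \operatorname{def}_v=\max\Big(\chi_v,\ \max_{e\text{ at }v}\big|\|x_e\|-\tfrac18\big|\Big),\qquad \operatorname{def}=\max_v\operatorname{def}_v .$$
The defects are 16-Lipschitz. Where $\operatorname{def}<\frac1{32}$, the $\psi_v$ represent the divergences of the angles $p^{-1}(R(x_e))$, which sum to $0$ in $\mathbb T$. So $N$ is an integer there, and is constant along any segment in this region.

Let $H=\max(0,\frac1{32}-\operatorname{def})$ and $k_0=\log\frac{\kappa}{1-\kappa}$. Choose $\Lambda$ with $\frac1{128}\le k_0/\Lambda\le\frac1{64}$. The logits of $f_d$ for classes $0$ and $1$ are $0$ and $\Lambda\operatorname{clamp}(2N-1,H)$. The functions $\psi_v$ and $\operatorname{def}_v$ need constant size, so $f_d$ has $O(d)$ neurons and $O(\log d)$ layers.

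*Safety.* If $\operatorname{conf}(f_d(x))>\kappa$, then $\Lambda H(x)>k_0$, so $\operatorname{def}(x)<\frac1{32}-\frac1{128}$. If $\|x-x'\|\le2^{-11}$, then $\operatorname{def}<\frac1{32}$ on the segment from $x$ to $x'$. Hence $N(x')=N(x)$ and $H(x')>0$, and the classes agree.

*Accuracy.* For $\theta\in A_i$, the unrounded point $(p(\theta_e))_e$ has $N=i$ and $\operatorname{def}\le1/n$. On the segment to $\operatorname{enc}(\theta)$ we have $\operatorname{def}\le 1/n+8/d=3/n<\frac1{64}$. So $N=i$ and $\Lambda H>k_0$ at $\operatorname{enc}(\theta)$. ∎

### A.2 Proof of Theorem 2

#### From proofs to protocols

A *protocol* is a binary decision tree on pairs $(x,x')$, and its *cost* is its depth. In a *bit protocol*, each node tests a predicate of $x$ alone or of $x'$ alone. In an *equality protocol*, each node tests whether $\ell(x)=\ell'(x')$, for functions $\ell,\ell'$ with finitely many values.

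**Lemma 1.** *A refutation of $(X,Y)$ yields a bit protocol of cost $O(bD\log S)$ and an equality protocol of cost $O(D\log S\log d)$. On every pair in $X\times Y$, each of them outputs a violated axiom.*

*Proof.* We first find the leaf that the pair reaches. While several candidate leaves remain, choose a node that has between one third and two thirds of them below it, and test whether the pair reaches this node. The test takes one predicate of $x$, one predicate of $x'$ and at most $D$ lines. After $O(\log S)$ such tests, one leaf remains.

Its last line is false, and we repeatedly pass from a false line to a false premise. For (R2), this takes at most one evaluation of a line. For (R1), binary search on partial sums takes $O(\log S)$ evaluations. The outcomes of the splits are true, so we reach an axiom within $D$ steps. In total we evaluate $O(D\log S)$ lines and predicates.

A line is evaluated with $O(b)$ bits. For equality tests, replace the values of both sides by their ranks, which have $O(d\log d)$ binary digits. Binary search finds the first differing digit with $O(\log d)$ tests, and one more test decides the comparison. ∎

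#### Averaging over shifts

Give $\mathbb T^E$ the metric $\operatorname{dist}(\theta,\theta')=\max_e|\theta_e-\theta'_e|_{\mathbb T}$. Throughout, $u,v,v'$ are independent uniform vertices, and
$$\beta=3r/|E|=O(\log d/d).$$

The $r$ windows of length $r+1$ in the string $uv$ form a walk from $u$ to $v$. Let $\pi_{uv}\in\mathbb Z^E$ count its edges, and put $t_v=\mathbb E_u\,\pi_{uv}\in\mathbb R_{\ge0}^E$. Then $\operatorname{div}t_v=\mathbf 1_v-\frac1n$, which equals $-\frac1n$ modulo $1$ at every vertex.

Hence $-t_v\in A_1$, and $a\mapsto a+t_v$ maps $(A_1,\mu_1)$ isometrically onto $(A_0,\mu_0)$. Each window of $uv$ is a uniform edge, so $\mathbb E_v\,t_v(e)=\beta/3$ for every $e$. In particular,
$$\Pr_v[t_v(e)\ge\beta]\le\tfrac13. \tag{1}$$

For a function $F$ on $A_i$, let $\operatorname{lip}F(x)=\limsup_{x'\to x}|F(x')-F(x)|/\operatorname{dist}(x,x')$.

**Lemma 2.** *If $F:A_i\to\mathbb R$ is Lipschitz and $x\sim\mu_i$, then*
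$$\mathbb E\,|F(x+t_{v'}-t_v)-F(x)|\le\beta\,\mathbb E\operatorname{lip}F .$$

*Proof.* Let $K=\{z\in\mathbb R^E:\operatorname{div}z=0\}$, the tangent space of $A_i$. The vector $z=t_{v'}-t_v-\pi_{vv'}$ lies in $K$ and equals $t_{v'}-t_v$ modulo $1$. It satisfies $\mathbb E|z_e|\le\beta$ for each $e$.

By Rademacher's theorem, $F$ has a derivative $F'(x):K\to\mathbb R$ almost everywhere, of norm at most $\operatorname{lip}F(x)$. By the Hahn–Banach theorem, $F'(x)$ is given on $K$ by a vector $w\in\mathbb R^E$ with $\sum_e|w_e|\le\operatorname{lip}F(x)$. Therefore $\mathbb E_{v,v'}|F'(x)z|\le\beta\operatorname{lip}F(x)$.

For fixed $z$, integrate along the path $x+sz$, $0\le s\le1$. Translation invariance of $\mu_i$ gives $\mathbb E_x|F(x+z)-F(x)|\le\mathbb E_x|F'(x)z|$. Now average over $v,v'$. ∎

The next lemma shows that the choice of $v$ hardly matters even when $a$ is drawn from a strongly biased distribution.

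**Lemma 3.** *Let $\omega:A_1\to(0,\infty)$ be such that $\log\omega$ is $\lambda$-Lipschitz. Let $F_1,\dots,F_k\ge0$ be Lipschitz functions on $A_0$ with $\sum_jF_j\le1$ and $\sum_j\operatorname{lip}F_j\le L$. Then, for $a\sim\mu_1$,*
$$\mathbb E\Big[\omega(a)\sum_j|F_j(a+t_v)-F_j(a+t_{v'})|\Big]\le\beta(3\lambda+L)\,\mathbb E\,\omega .$$

*Proof.* Define $\bar\omega(y)=\mathbb E_u\,\omega(y-t_u)$ on $A_0$. Then $\mathbb E\bar\omega=\mathbb E\omega$, and $\log\bar\omega$ is $\lambda$-Lipschitz. Put $y=a+t_v$ and $y'=a+t_{v'}$. Lemma 2 on $A_1$ gives
$$\mathbb E|\omega(a)-\bar\omega(y)|\le\mathbb E|\omega(a)-\omega(a+t_v-t_u)|\le\beta\lambda\,\mathbb E\omega,$$
and the same holds for $y'$. By the triangle inequality,
$$\omega(a)|F_j(y)-F_j(y')|\le|\omega(a)-\bar\omega(y)|F_j(y)+|\omega(a)-\bar\omega(y')|F_j(y')+|(\bar\omega F_j)(y)-(\bar\omega F_j)(y')|.$$
Sum over $j$ and take expectations. The first two terms contribute at most $2\beta\lambda\,\mathbb E\omega$.

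For the third term, note that $y$ is uniform on $A_0$ and independent of $(v,v')$. Also $\sum_j\operatorname{lip}(\bar\omega F_j)\le(\lambda+L)\bar\omega$. Lemma 2 on $A_0$ bounds its contribution by $\beta(\lambda+L)\mathbb E\omega$. ∎

Let $\Pr_\omega$ denote probability when $a$ has density $\omega/\mathbb E\omega$. For a 1-Lipschitz function $F$ on $A_0$ and $\gamma>0$, apply Lemma 3 to $F_j=\max(0,1-|F/\gamma-j|)$, $j\in\mathbb Z$. These functions sum to $1$, and at most three are nonzero near any point, so we may take $L=3/\gamma$. If two values of $F$ differ by at least $2\gamma$, the sum in Lemma 3 equals $2$. Hence
$$\Pr_\omega\big[\,|F(a+t_v)-F(a+t_{v'})|\ge2\gamma\,\big]\le\tfrac32\beta\,(\lambda+1/\gamma). \tag{2}$$

#### Bit protocols

In Lemmas 4, 5 and 7, $\mathcal X\subseteq A_1$ and $\mathcal Y\subseteq A_0$ satisfy $\mu_1(\mathcal X)+\mu_0(\mathcal Y)\ge1+\tau$. All sets and tests are Borel. A protocol *finds an $\eta$-gap* if, on every pair $(a,y)\in\mathcal X\times\mathcal Y$, it outputs an edge $e$ with $|a_e-y_e|_{\mathbb T}>\eta$.

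For nonempty $Y\subseteq A_0$, let $M_Y(a)$ be the $(n/2)$-th smallest of the numbers $\operatorname{dist}(a+t_v,Y)$, $v\in V$. At least half of these numbers are at most $M_Y(a)$, and at least half are at least $M_Y(a)$. The function $M_Y$ is 1-Lipschitz.

**Lemma 4.** *The set $\{a\in\mathcal X:M_{\mathcal Y}(a)<12\beta/\tau\}$ has measure at least $\tau/2$.*

*Proof.* We have $\Pr[a\in\mathcal X,\ a+t_v\in\mathcal Y]\ge\tau$. Let $F=\operatorname{dist}(\cdot,\mathcal Y)$ and $\gamma=6\beta/\tau$. If $a+t_v\in\mathcal Y$ and $M_{\mathcal Y}(a)\ge2\gamma$, then the event in (2) occurs for at least half of all $v'$. By (2) with $\omega=1$ and $\lambda=0$, this case has probability at most $3\beta/\gamma=\tau/2$. ∎

**Lemma 5.** *If a bit protocol of cost $c$ finds an $\eta$-gap, then $\eta=O(\beta(c+1/\tau))$.*

*Proof.* Put $\gamma=144\beta$. The pairs that reach a node form a product $X\times Y$. Define
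$$\omega(a)=\exp\Big(-\frac{\operatorname{dist}(a,X)+M_Y(a)}{\gamma}\Big),\qquad\Phi(X,Y)=\mathbb E\,\omega,$$
with $\Phi=0$ for an empty product. The function $\log\omega$ is $(2/\gamma)$-Lipschitz.

*The root.* Lemma 4 gives $\Phi\ge\frac\tau2e^{-1/(12\tau)}$.

*An inner node.* We claim that some child keeps at least $\Phi/30$. We may assume that both children are nonempty. If the node splits $X$ into $X'$ and $X''$, then $\operatorname{dist}(a,X)$ is the smaller of the two new distances. So one child keeps at least $\Phi/2$.

Suppose that it splits $Y$ into $Y'$ and $Y''$. Call $a$ *exceptional* if $M_{Y'}(a)$ and $M_{Y''}(a)$ are both at least $M_Y(a)+2\gamma$. For every $a$, one of the two functions $F\in\{\operatorname{dist}(\cdot,Y'),\operatorname{dist}(\cdot,Y'')\}$ satisfies $F(a+t_v)\le M_Y(a)$ for at least a quarter of all $v$. If $a$ is exceptional, the event in (2) therefore occurs for this $F$ with probability at least $\frac14\cdot\frac12$ over $v,v'$. Applying (2) to both functions gives
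$$\Pr_\omega[a\text{ is exceptional}]\le8\cdot2\cdot\tfrac32\beta\cdot\tfrac3\gamma=\tfrac12 .$$
At every other $a$, one of the two new weights is at least $e^{-2}\omega(a)$. So one child keeps at least $\Phi/(4e^2)\ge\Phi/30$.

*A leaf.* Let $e$ be its output. For all $a\in A_1$ and $v\in V$, the triangle inequality in coordinate $e$ gives
$$\operatorname{dist}(a,X)+t_v(e)+\operatorname{dist}(a+t_v,Y)\ge\eta .$$
By (1), some $v$ has both $t_v(e)<\beta$ and $\operatorname{dist}(a+t_v,Y)\le M_Y(a)$. Hence $\Phi\le\exp(-(\eta-\beta)/\gamma)$.

Following the better child from the root to a leaf, we obtain
$$\frac{\eta-\beta}{144\beta}\le c\log30+\frac1{12\tau}+\log\frac2\tau .\qquad ∎$$

#### Equality protocols

An equality test may cut a product into exponentially many pieces. We follow all of them at once and keep them apart geometrically.

**Lemma 6.** *Let $W_1,\dots,W_k\subseteq A_0$ be at mutual distance at least $3\gamma$. Call $a\in A_1$ bad if, for some $j$,*
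$$\Pr_v[a+t_v\in W_j]\ge\tfrac1{32}\qquad\text{and}\qquad\Pr_v[\operatorname{dist}(a+t_v,W_j)\le\gamma]<\tfrac12 .$$
*The set $B$ of bad points has measure at most $2\exp(-\gamma/(4096\beta))$.*

*Proof.* We may assume that $B\neq\emptyset$ and $\gamma\ge1024\beta$, since otherwise the bound is trivial. Put $\lambda=1/(1024\beta)$ and
$$\omega(a)=e^{-\lambda\operatorname{dist}(a,B)},\qquad F_j=\max\big(0,\,1-\operatorname{dist}(\cdot,W_j)/\gamma\big).$$
The supports of the $F_j$ are at least $\gamma$ apart. So Lemma 3 applies with $L=1/\gamma$, and its right side is at most $\mathbb E\omega/256$.

Suppose that $\operatorname{dist}(a,B)<\gamma/4$. Then, for some $j$, we have $F_j(a+t_v)\ge\frac34$ for at least a $\frac1{32}$ fraction of $v$, and $F_j(a+t_{v'})\le\frac14$ for at least half of all $v'$. So the sum in Lemma 3 has mean at least $\frac1{128}$ at $a$. At all other points, $\omega\le e^{-\lambda\gamma/4}$. Therefore
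$$\tfrac1{128}\big(\mathbb E\omega-e^{-\lambda\gamma/4}\big)\le\tfrac1{256}\mathbb E\omega .$$
This gives $\mu_1(B)\le\mathbb E\omega\le2e^{-\lambda\gamma/4}$. ∎

**Lemma 7.** *If an equality protocol of cost $c\ge1$ finds an $\eta$-gap, then $\eta=O(\beta(c^3+1/\tau))$.*

*Proof.* Set
$$\gamma=4096\beta\log(4\cdot64^c/\tau),\qquad\Delta=3c\gamma,\qquad\rho_i=12\beta/\tau+i(\Delta+\gamma).$$
The bound of Lemma 6 is then $\frac\tau2\,64^{-c}$.

We walk down the protocol. After $i$ steps we hold finitely many triples $(P_j,Z_j,W_j)$, where the $P_j\subseteq\mathcal X$ are disjoint, $Z_j\subseteq\mathcal Y$ and $W_j\subseteq A_0$. They satisfy:

1. Every pair in $P_j\times Z_j$ reaches the current node.
2. Every $y\in W_j$ has $\operatorname{dist}(y,Z_j)\le\rho_i$.
3. Different sets $W_j$ are at distance at least $\Delta-2i\gamma$.
4. Every $a\in P_j$ has $\Pr_v[a+t_v\in W_j]\ge\frac12$.
5. $\mu_1(\bigcup_jP_j)\ge\frac\tau2\,64^{-i}$.

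At the root we use one triple. Its first set is the set of Lemma 4, its second is $\mathcal Y$, and its third is $\{y:\operatorname{dist}(y,\mathcal Y)\le\rho_0\}$.

Let the current node test $\ell=\ell'$, so that $i<c$. For a value $l$, write $Z_{jl}=Z_j\cap\{\ell'=l\}$. Consider $a\in P_j$ and $v$ with $a+t_v\in W_j$. Call $(a,v)$ *mixed* if $\operatorname{dist}(a+t_v,Z_{jl})\le\rho_i+\Delta$ for some $l\ne\ell(a)$, and *pure* otherwise. Draw $a$ uniformly from $\bigcup_jP_j$. By property 4, one of the two types has probability at least $\frac14$.

*Mixed case.* We move to the child "unequal". For a map $\xi$ from values to $\{0,1\}$, replace triple $j$ by
$$P_j'=P_j\cap\{\xi\circ\ell=0\},\quad Z_j'=Z_j\cap\{\xi\circ\ell'=1\},\quad W_j'=\{y\in W_j:\operatorname{dist}(y,Z_j')\le\rho_i+\Delta\}.$$
For a random $\xi$, a mixed pair satisfies $a\in P_j'$ and $a+t_v\in W_j'$ with probability at least $\frac14$. Fix $\xi$ so that the pairs satisfying this have probability at least $\frac1{16}$.

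*Pure case.* We move to the child "equal". Replace triple $j$ by one triple $(P_j\cap\{\ell=l\},\,Z_{jl},\,W_{jl})$ for each value $l$, where
$$W_{jl}=\{y\in W_j:\operatorname{dist}(y,Z_j\setminus Z_{jl})>\rho_i+\Delta\}.$$
By property 2, every point of $W_{jl}$ is within $\rho_i$ of $Z_{jl}$. For $l'\ne l$, every point of $W_{jl'}$ is farther than $\rho_i+\Delta$ from $Z_{jl}$. So $W_{jl}$ and $W_{jl'}$ are at distance at least $\Delta$. Every pure pair has $a+t_v\in W_{j,\ell(a)}$.

*Restoring the invariant.* In both cases, the new triples satisfy property 1, property 2 with radius $\rho_i+\Delta$, and property 3 with distance $\Delta-2i\gamma\ge3\gamma$. With probability at least $\frac1{16}$, the point $a$ lies in the first set of a new triple and $a+t_v$ lies in its third set. So at least a $\frac1{32}$ fraction of the points $a$ have this property for at least a $\frac1{32}$ fraction of $v$.

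Keep only these points, and delete those that are bad in the sense of Lemma 6. Replace each third set by its closed $\gamma$-neighbourhood in $A_0$. Properties 1–4 now hold for $i+1$. Property 5 holds because
$$\tfrac1{32}\cdot\tfrac\tau2\,64^{-i}-\tfrac\tau2\,64^{-c}\ge\tfrac\tau2\,64^{-(i+1)}.$$

*The leaf.* Let $e$ be its output, and take $a$ in some $P_j$. By property 4 and (1), some $v$ has $a+t_v\in W_j$ and $t_v(e)<\beta$. Properties 1 and 2 then give $\eta\le\rho_c+\beta$. Finally,
$$\rho_c\le12\beta/\tau+4c^2\gamma=O\big(\beta(1/\tau+c^3+c^2\log(1/\tau))\big)=O\big(\beta(c^3+1/\tau)\big).\qquad ∎$$

#### Completing the proof

Let $\nu_i$ be the input distribution of class $i$. For the sets of Section 2.3, put $\tau_i=\nu_i(X_i)+\nu_{1-i}(Y_i)-1$. Under $\nu_{1-i}$, an input outside $Y_i$ is misclassified. Hence
$$\tfrac12(\tau_0+\tau_1)\ge\operatorname{adv}_\kappa(f)\ge\tau. \tag{3}$$
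Choose $i$ with $\tau_i\ge\tau$, and apply Lemma 1 to the refutation of $(X_i,Y_i)$.

Run the protocols on the preimages of $X_i$ in $A_i$ and of $Y_i$ in $A_{1-i}$ under $\operatorname{enc}$, exchanging the two arguments if $i=0$. The coordinates of $p$ are 1-Lipschitz, and rounding moves each coordinate by at most $1/(2d)$. So a violated axiom identifies an edge whose two angles differ by more than $\varepsilon-1/d$.

If $\varepsilon\le1/d$, the theorem is trivial. Otherwise both protocols find an $(\varepsilon-1/d)$-gap. Since $\beta=O(\log d/d)$, Lemma 5 gives (a) and Lemma 7 gives (b). ∎

### A.3 Proof of Theorem 3

We use shifted grids, as in [24]. Fix a class $i$. All pairs in $X_i\times Y_i$ are at distance more than $\varepsilon_0$.

Let $q=\min(d+1,\lfloor\varepsilon_0/(3\varepsilon)\rfloor)\ge2$. For $0\le j<q$, partition $j$ cuts the real line into half-open cells at the points $\varepsilon_0(\mathbb Z+j/q)$. Call a coordinate of $x$ *critical* for $j$ if it is within $\varepsilon$ of one of these points. Cut points of different partitions are at least $3\varepsilon$ apart, so each coordinate is critical for at most one $j$. Hence some $j$ has at most $\lfloor d/q\rfloor\le6\varepsilon d/\varepsilon_0$ critical coordinates.

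Local splits on $x$ determine such a $j$ and its set of critical coordinates. This gives $d^{O(1+\varepsilon d/\varepsilon_0)}$ leaves. At a leaf, use partition $j+1\bmod q$ on the critical coordinates and partition $j$ on the others. Every coordinate of $x$ is then farther than $\varepsilon$ from its cut points.

Let $m_k$ be the index of the cell in coordinate $k$. By (R2), the axioms give $m_k(x)\le m_k(x')$ and $-m_k(x)\le-m_k(x')$. By (R1), with the powers of a large base as weights, we obtain two lines that together say that $x$ and $x'$ lie in the same cells. They imply $\|x-x'\|<\varepsilon_0$, which holds for no pair in $X_i\times Y_i$. So (R2) gives $1\le0$. Each leaf has $O(d)$ lines and depth $3$.

*Low precision for $f_d$.* We use the same leaves and the same lines for the $m_k$. For each vertex $v$, we apply (R1) only to the at most eight coordinates at $v$. This gives two lines, with $O(1)$ values, which say that $x$ and $x'$ lie in the same cells at $v$.

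On each two-dimensional cell contained in $\{\|y\|>\frac1{16}\}$, the angle $p^{-1}\circ R$ is 4-Lipschitz. Fix a continuous real lift of it with values in $[-1,2]$. Let $k_v(x)$ be the integer nearest to the divergence of the lifted angles at $v$, or $0$ if one of the lifts is undefined. Then $N=-\sum_vk_v$ wherever $\operatorname{def}<\frac1{32}$.

Let $x\in X_i$, and let $x'$ lie in the same cells at $v$. As in Appendix A.1, $\operatorname{def}_v<\frac1{32}$ on the segment from $x$ to $x'$. So (R2) gives the lines $\pm k_v(x)\le\pm k_v(x')$ and $0\le-\mathbf 1[\operatorname{def}_v(x')\ge\frac1{32}]$.

Summing over $v$ by (R1) gives two lines. The first says that $\operatorname{def}(x')<\frac1{32}$. Given the first, the second says that $N(x')\ge N(x)$ if $i=1$, or that $N(x')\le N(x)$ if $i=0$. Together they imply that $x'$ has class $i$, so (R2) gives $1\le0$. The depth is $5$, and each side of every line and partial sum takes $O(d)$ values. ∎
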